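# A Short Convergence Proof for the Discrete Gradient and Secant Methods for Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We revisit Kiwiel's bundle generalization of the discrete gradient and secant methods for minimizing a locally Lipschitz function $f$ on $\mathbb{R}^n$. Under his mean value, boundedness and consistency assumptions on the approximate subgradients, and with zero radius tolerance, either the objective values tend to $-\infty$, or the locality radii and stationarity targets vanish and all cluster points are Clarke stationary. We give a simpler proof of this theorem under the same assumptions. The usual indirect analysis of cluster points is replaced by one telescoping estimate, which bounds the distance from each iterate to the next one with a small aggregate subgradient.

**Keywords** Nonsmooth optimization · Bundle methods · Discrete gradient · Clarke stationarity

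**Mathematics Subject Classification** 65K10 · 90C26

## 1 Introduction

We are concerned with the bundle method of Kiwiel [10] for minimizing a locally Lipschitz function $f:\mathbb{R}^n\to\mathbb{R}$. It uses approximate subgradients, and includes the discrete gradient method [1] and the secant method [2]. By [10, Thm. 3.1], if the approximate subgradients satisfy Assumption 2.1 below and the method runs indefinitely with objective values bounded below, then every cluster point of its iterates is Clarke stationary. No level set needs to be bounded.

The difficulty lies in the word "every". The method certifies approximate stationarity only when it reduces its locality radius, and a given cluster point might be approached only at other iterations. This is handled in [10] by an argument from the analysis of gradient sampling [9]. It distinguishes whether or not the whole sequence converges, and in the second case obtains a contradiction from repeated excursions away from the cluster point. The same argument is used in, e.g., [5, 12], and is isolated as a lemma on sequences in [8, Lem. 3.1]. The analysis of a related method in [13] also treats two cases by contradiction.

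This note makes two contributions. First, we prove [10, Thm. 3.1] in full, with a direct treatment of cluster points that needs no case distinction and no excursions. When the objective values are bounded below, a single chain of inequalities pairs each iterate with a nearby one whose aggregate subgradient is small. This is simpler than any other treatment of this step known to us. Second, the pairing does not involve cluster points at all. Hence, if true subgradients are used and the objective values are bounded below, it bounds the nonstationarity of every iterate, even along an unbounded sequence (Cor. 4.1).

The tools are classical. Our estimate for null steps goes back to Wolfe [15]; see also [16] and [11, Lem. 4.2]. Passing to the first later iteration with a small gradient is a device of smooth trust-region theory, usually attributed to Thomas [14] (see [4, §6.4]), where it occurs within a proof by contradiction. The square root in our threshold is the familiar balancing choice in Ekeland's principle [6]. What we add is the observation that the last two ideas together make the argument of [8–10] unnecessary.

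We recall the method in Section 2 and prove the theorem in Section 3. Further consequences of the proof are collected in Section 4.

## 2 The bundle method and its basic properties

Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is locally Lipschitz, $|\cdot|$ is the Euclidean norm, $B(x,r)$ is the closed ball, $\mathbb{S}$ is the unit sphere and co denotes the convex hull. We write $\partial f$ for the Clarke subdifferential, put $\partial_\rho f(x):=\operatorname{co}\partial f(B(x,\rho))$, and call $\bar x$ *stationary* when $0\in\partial f(\bar x)$.

We use only two standard facts about $\partial f$ [3, Props. 2.1.2 and 2.1.5]. Its values are nonempty, convex and compact. It is also upper semicontinuous: given $\bar x$ and $\eta>0$, we have $\partial f(B(\bar x,\rho))\subset\partial f(\bar x)+B(0,\eta)$ for all small $\rho>0$. As the latter set is convex,

$$\partial_\rho f(\bar x)\subset\partial f(\bar x)+B(0,\eta)\quad\text{for some }\rho\in(0,\eta].\tag{1}$$

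Approximate subgradients are supplied by a mapping $\gamma:\mathbb{R}^n\times\mathbb{S}\times(0,\infty)\to\mathbb{R}^n$. Let $\Gamma_\varepsilon(x):=\operatorname{co}\{\gamma(x,d,\varepsilon):d\in\mathbb{S}\}$. The requirements on $\gamma$ are those of [10, Assumption 2.1].

**Assumption 2.1** (i) (Mean value property.) *For all $x\in\mathbb{R}^n$, $d\in\mathbb{S}$ and $\varepsilon>0$,*

$$f(x+\varepsilon d)-f(x)=\varepsilon\langle\gamma(x,d,\varepsilon),d\rangle.\tag{2}$$

(ii) (Boundedness.) *Each of the sets $\Gamma_\varepsilon(x)$ is bounded.*

(iii) (Consistency.) *Given $\bar x\in\mathbb{R}^n$ and $\rho>0$, one can find $\tau,\bar\varepsilon>0$ with*

$$\Gamma_\varepsilon(x)\subset\partial_\rho f(\bar x)+B(0,\rho)\quad\text{whenever }|x-\bar x|\le\tau\text{ and }0<\varepsilon\le\bar\varepsilon.\tag{3}$$

The following is [10, Alg. 2.1], with its steps grouped by the type of iteration.

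**Algorithm 2.1**

**Step 0** (*Data*). Take $x^1\in\mathbb{R}^n$, $d^0\in\mathbb{S}$, parameters $\kappa,\mu,\theta\in(0,1)$, a radius $\varepsilon_1>0$, a target $\nu_1>0$ and tolerances $\nu_{\rm opt},\varepsilon_{\rm opt}\ge0$. Put $G_1:=\{\gamma(x^1,d^0,\varepsilon_1)\}$ and $k:=1$.

**Step 1** (*Aggregate subgradient*). Let $\hat g^k$ be the shortest vector in $\operatorname{co}G_k$. Stop if $|\hat g^k|\le\nu_{\rm opt}$ and $\varepsilon_k\le\varepsilon_{\rm opt}$.

**Step 2** (*Reduction*). If $|\hat g^k|\le\nu_k$, make a *reduction*: put $(\nu_{k+1},\varepsilon_{k+1}):=(\theta\nu_k,\mu\varepsilon_k)$, $d^k:=d^{k-1}$, $t_k:=0$, $\hat G_k:=\emptyset$, and skip Step 3. If not, put $(\nu_{k+1},\varepsilon_{k+1}):=(\nu_k,\varepsilon_k)$ and $d^k:=-\hat g^k/|\hat g^k|$.

**Step 3** (*Descent or null step*). Consider the inequality

$$f(x^k+td^k)\le f(x^k)-\kappa t|\hat g^k|.\tag{4}$$

If it holds for $t=\varepsilon_k$, make a *descent step*: let $t_k$ be any $t\ge\varepsilon_k$ satisfying (4), and put $\hat G_k:=\emptyset$. If not, make a *null step*: put $t_k:=0$ and take any $\hat G_k\subset G_k\cup\{\hat g^k\}$ whose convex hull contains $\hat g^k$.

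**Step 4** (*Update*). Put $x^{k+1}:=x^k+t_kd^k$, $g^{k+1}:=\gamma(x^{k+1},d^k,\varepsilon_{k+1})$ and $G_{k+1}:=\hat G_k\cup\{g^{k+1}\}$. Return to Step 1 with $k+1$ in place of $k$.

Three properties can be read off from these rules.

*Remark 2.1* (a) For all $k$,

$$\hat g^k\in\operatorname{co}G_k\subset\Gamma_{\varepsilon_k}(x^k).\tag{5}$$

This follows by induction. Indeed, $g^{k+1}\in\Gamma_{\varepsilon_{k+1}}(x^{k+1})$, and the set $\hat G_k\subset\operatorname{co}G_k$ is nonempty only at a null step, which changes neither the point nor the radius.

(b) For all $k$,

$$\kappa|\hat g^k|\,|x^{k+1}-x^k|\le f(x^k)-f(x^{k+1}).\tag{6}$$

At a descent step this is (4), and otherwise both sides vanish.

(c) At a null step, (4) fails for $t=\varepsilon_k$, so (2) gives $\langle g^{k+1},d^k\rangle>-\kappa|\hat g^k|$. Hence

$$\langle g^{k+1},\hat g^k\rangle\le\kappa|\hat g^k|^2.\tag{7}$$

## 3 Convergence analysis

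We can now prove [10, Thm. 3.1].

**Theorem 3.1** *Let $f$ be locally Lipschitz, let Assumption 2.1 hold and let $\varepsilon_{\rm opt}=0$. Then Algorithm 2.1 never stops. Moreover, either $f(x^k)\downarrow-\infty$, or else $\nu_k\downarrow0$, $\varepsilon_k\downarrow0$ and all cluster points of $\{x^k\}$ are stationary.*

*Proof* The stopping test always fails because $\varepsilon_k>0$. By (6), $f(x^k)\downarrow f_*$ for some $f_*\ge-\infty$, and we may assume that $f_*$ is finite.

*Reductions occur infinitely often.* If not, there are $\varepsilon,\nu>0$ such that $\varepsilon_k=\varepsilon$ and $|\hat g^k|>\nu$ for all large $k$. Each further descent step lowers $f$ by at least $\kappa\varepsilon\nu$, so eventually all steps are null steps at one point $x$. Then $\hat g^k$ and $g^{k+1}$ lie in $\operatorname{co}G_{k+1}\subset\Gamma_\varepsilon(x)$. Let $D<\infty$ be the diameter of $\Gamma_\varepsilon(x)$. For $s\in(0,1]$, the minimality of $|\hat g^{k+1}|$ and (7) give

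$$|\hat g^{k+1}|^2\le|\hat g^k+s(g^{k+1}-\hat g^k)|^2\le|\hat g^k|^2-2s(1-\kappa)\nu^2+s^2D^2.\tag{8}$$

Fixing a small $s$, we see that $|\hat g^k|^2$ drops by at least a fixed positive amount at every such step, which is impossible. Thus there are infinitely many reductions, so $\nu_k\downarrow0$ and $\varepsilon_k\downarrow0$.

*Cluster points are stationary.* Put

$$\delta_k:=\max\Big\{\nu_k,\sqrt{f(x^k)-f_*}\Big\},\tag{9}$$

so that $0<\delta_k\to0$. Let $m(k)$ be the first index $m\ge k$ with $|\hat g^m|\le\delta_k$. It exists because the first reduction from iteration $k$ onward qualifies. Since $|\hat g^j|>\delta_k$ for $k\le j<m(k)$, the triangle inequality and (6) yield

$$\kappa\delta_k|x^{m(k)}-x^k|\le\sum_{k\le j<m(k)}\kappa|\hat g^j|\,|x^{j+1}-x^j|\le f(x^k)-f_*\le\delta_k^2.\tag{10}$$

Therefore $x^{m(k)}-x^k\to0$ and $\hat g^{m(k)}\to0$.

If $x^k\to\bar x$ along a subsequence, then $x^{m(k)}\to\bar x$ and $\varepsilon_{m(k)}\to0$ along the same subsequence. Given $\eta>0$, take $\rho$ from (1). By (5) and (3), $\hat g^{m(k)}\in\partial f(\bar x)+B(0,2\eta)$ for all large $k$ in the subsequence, whence $\operatorname{dist}(0,\partial f(\bar x))\le2\eta$. As $\eta$ is arbitrary and $\partial f(\bar x)$ is closed, $0\in\partial f(\bar x)$. □

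*Remark 3.1* (a) For the first part, the proof in [10] uses the summability of $t_k|\hat g^k|$, two inequalities for $|\hat g^{k+1}-\hat g^k|$ derived from the characterization of projections, and a passage to the limit in both. The classical estimate (8) is enough. We claim no novelty for this part.

(b) The main saving is in the second part. In [10] one fixes $\bar x$ and proves that $\liminf_k\max\{|x^k-\bar x|,|\hat g^k|\}=0$. The case $x^k\to\bar x$ is set aside and the claim is negated. The steps taken near $\bar x$ are then shown to have finite total length, and exit indices are chosen to produce infinitely many excursions whose lengths are bounded away from zero. The proof of [8, Lem. 3.1] has the same plan. Here (10) replaces all of this. We stop the sum when the aggregate subgradient becomes small, which always happens. The earlier proofs stop it when the iterates move away, which need not happen and so forces a case distinction.

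## 4 Extensions

The mean value property was used only to obtain (7). As in [10, §4], it can therefore be weakened.

**Assumption 4.1** *Parts* (ii) *and* (iii) *of Assumption 2.1 hold. In addition, there is $\bar\kappa\in(\kappa,1)$ such that, for all $x\in\mathbb{R}^n$, $\varepsilon>0$, $\hat g\ne0$ and $d=-\hat g/|\hat g|$,*

$$f(x+\varepsilon d)-f(x)>-\kappa\varepsilon|\hat g|\quad\Longrightarrow\quad\langle\gamma(x,d,\varepsilon),d\rangle\ge-\bar\kappa|\hat g|.$$

Under this assumption, (7) and (8) hold with $\bar\kappa$ in place of $\kappa$, and the rest of the proof of Theorem 3.1 is unchanged. In particular, the theorem holds for quasisecants, where "$\le$" replaces the equality in (2).

Next, because (10) is valid for every $k$, it gives information even when there are no cluster points.

**Corollary 4.1** *Let Assumption 2.1 or 4.1 hold, and suppose that $\gamma(x,d,\varepsilon)\in\partial_\varepsilon f(x)$ for all $x,d,\varepsilon$. If $\varepsilon_{\rm opt}=0$ and $f_*:=\lim_kf(x^k)$ is finite, then the numbers $\delta_k$ of (9) and $\rho_k:=\varepsilon_k+\delta_k/\kappa$ tend to zero, and*

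$$\operatorname{dist}\big(0,\partial_{\rho_k}f(x^k)\big)\le\delta_k\quad\text{for all }k.$$

*Proof* We have already shown that $\delta_k,\varepsilon_k\to0$. Let $m=m(k)$. Since $\varepsilon_m\le\varepsilon_k$, (10) gives $B(x^m,\varepsilon_m)\subset B(x^k,\rho_k)$. Hence, by (5), $\hat g^m\in\partial_{\varepsilon_m}f(x^m)\subset\partial_{\rho_k}f(x^k)$, and $|\hat g^m|\le\delta_k$. □

Finally, the same estimate proves the lemma on sequences that underlies the analyses of [8–10], in a form that does not mention cluster points.

**Proposition 4.1** *Let $x^k\in\mathbb{R}^n$ and $a_k\ge0$ satisfy $\sum_ka_k|x^{k+1}-x^k|<\infty$ and $\liminf_ka_k=0$. Then there are indices $m(k)\ge k$ with $a_{m(k)}\to0$ and $x^{m(k)}-x^k\to0$.*

*Proof* Put $r_k:=\sum_{j\ge k}a_j|x^{j+1}-x^j|$ and $\delta_k:=\max\{1/k,\sqrt{r_k}\}$, so that $\delta_k\to0$. Let $m(k)$ be the first $m\ge k$ with $a_m\le\delta_k$. As in (10), $\delta_k|x^{m(k)}-x^k|\le r_k\le\delta_k^2$. □

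Under these hypotheses, every cluster point of $\{x^k\}$ is thus the limit of a subsequence along which $a_k\to0$. This is the assertion of [8, Lem. 3.1].
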